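# A Short Proof That Continual Re-Solving Is Sound

Claude

*Autonomous unpublished manuscript*

**DeepStack showed that depth-limited search can be sound in games with hidden information. With a value function of error $\epsilon$ and $T$ solver iterations per decision, its strategy has exploitability $O(\epsilon+1/\sqrt T)$. We give a short, self-contained proof of this theorem. The values the algorithm computes nearly satisfy the opponent's Bellman inequalities, and one telescoping sum turns these inequalities into a bound on what any opponent can win. The same sum controls each re-solve and joins the re-solves together. The proof covers both the self-play values DeepStack uses and the best-response values of the original analysis.**

In a game of perfect information, a position can be searched without regard to how it arose. With hidden information, a strategy that is optimal locally may invite the opponent to arrive with different private cards. Burch et al. [1] showed how to re-solve a subgame safely, given the opponent's counterfactual values. Moravčík et al. [2] built DeepStack by re-solving at every decision with counterfactual regret minimization (CFR) [3], cutting off each search with a learned value function.

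Their proof of soundness takes seven lemmas. It computes the value of an auxiliary game, tracks overestimates and underestimates of best-response values separately, and bounds the effect of replacing a subgame strategy. It also reworks the inductive analysis of CFR to allow for an inexact value function.

These steps can be avoided, because the stored values need not be close to the best-response values. It is enough that they nearly satisfy certain local inequalities, and regret matching enforces those inequalities directly.

## Continual Re-Solving

The player keeps two vectors: its own range, and a constraint value for each private state of the opponent. To act, it runs CFR on a lookahead tree rooted at the current public state. A gadget at the root lets the opponent, in each private state, either enter the tree or collect the constraint value. The average strategy supplies the action and the next range. The average values supply the next constraints.

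**Limited depth lookahead.** At the depth limit, a value function maps the two current ranges to a vector of values for each player. It has error at most $\epsilon$ if each vector is within $\epsilon$, in $\ell_1$ norm, of the counterfactual values of an equilibrium of the remaining subgame. A private state of probability zero is given its best-response value. This is the convention of [1], on which Lemma 6 of [2] relies. Depth-limited CFR can fail without it [4].

**Sound reasoning.** The result we prove is due to Moravčík et al. [2].

**Theorem 1.** *Continual re-solving with a value function of error at most $\epsilon$, and $T$ iterations of CFR per solve, plays a strategy of exploitability less than $k_1\epsilon+k_2/\sqrt T$. The constants $k_1$ and $k_2$ depend only on the game.*

The idea is to write a number on each of the opponent's information sets, using the true values at terminal sets. Call the *slack* at a set the amount by which its best action exceeds the number written there. No opponent can win more than the number at the root plus the total slack. For CFR's average values, the slack is the average regret, so it is small. Playing the old solve's strategy against the new solve's opponent then shows that re-solving barely raises the values where the two solves meet. The values from all the solves can therefore be pasted together.

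**Relationship to earlier proofs.** Šustr et al. [5] extend the theorem to more general games using the lemmas of [2]. Schmid et al. [6] prove a version for growing lookahead trees. They also justify self-play values, so our coverage of that case is not a new result. Brown and Sandholm [7] analyze nested subgame solving with estimated values. Brown et al. [8] obtain a similar guarantee for a different algorithm, which continues from a randomly chosen iteration.

We keep two ideas from [1, 2]. One is to imagine an equilibrium being played below the depth limit on each iteration. The other is to use the previous strategy as a witness that the constraints can nearly be met.

**Relationship to duality.** Our Lemma 1 is known. It is weak duality for the sequence-form best-response program [9], and a form of the regret decomposition of [3]. Versions for freely chosen "substitute values" appear in [10] and [11, Lemma A.4]. Our contribution is to show that this inequality, applied directly to the computed values, carries the whole soundness proof.

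## Discussion

The proof never computes the value of the gadget game or the exploitability of an intermediate strategy. It does not invoke the convergence theorems for CFR or for safe re-solving. The only fact it needs about learning is the regret matching bound at a single decision, whose short proof we include. It also handles re-solves on all branches of the public tree at once. Like the original theorem, it does not cover the sparse action sets and other heuristics of DeepStack's implementation.

## References

1. N. Burch, M. Johanson, M. Bowling, Solving imperfect information games using decomposition. *AAAI* (2014). arXiv:1303.4441.
2. M. Moravčík et al., DeepStack: Expert-level artificial intelligence in heads-up no-limit poker. *Science* **356**, 508 (2017). arXiv:1701.01724.
3. M. Zinkevich, M. Johanson, M. Bowling, C. Piccione, Regret minimization in games with incomplete information. *NIPS* (2007).
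4. V. Kovařík et al., Value functions for depth-limited solving in zero-sum imperfect-information games. arXiv:1906.06412.
5. M. Šustr, V. Kovařík, V. Lisý, Monte Carlo continual resolving for online strategy computation in imperfect information games. *AAMAS* (2019). arXiv:1812.07351.
6. M. Schmid et al., Student of Games: A unified learning algorithm for both perfect and imperfect information games. *Science Advances* **9** (2023). arXiv:2112.03178.
7. N. Brown, T. Sandholm, Safe and nested subgame solving for imperfect-information games. *NIPS* (2017). arXiv:1705.02955.
8. N. Brown, A. Bakhtin, A. Lerer, Q. Gong, Combining deep reinforcement learning and search for imperfect-information games. *NeurIPS* (2020). arXiv:2007.13544.
9. B. von Stengel, Efficient computation of behavior strategies. *Games and Economic Behavior* **14**, 220 (1996).
10. N. Brown, T. Sandholm, Strategy-based warm starting for regret minimization in games. *AAAI* (2016).
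11. W. Liu, B. Li, J. Togelius, Model-free neural counterfactual regret minimization with bootstrap learning. arXiv:2012.01870.
12. S. Hart, A. Mas-Colell, A simple adaptive procedure leading to correlated equilibrium. *Econometrica* **68**, 1127 (2000).
13. O. Tammelin, N. Burch, M. Johanson, M. Bowling, Solving heads-up limit Texas hold'em. *IJCAI* (2015).

# Supplementary Materials

## Definitions

**Games.** The game is finite, two-player and zero-sum, with perfect recall. Player 1 re-solves and player 2 is the opponent. At a terminal history $z$ the opponent receives $u(z)$, and $c(z)$ is the product of all chance probabilities leading to $z$. The exploitability of a strategy $x$ is $\max_y u(x,y)-u^*$, where $u^*=\min_x\max_y u(x,y)$.

As in [4], each player's information sets partition all histories, and a player who is not moving has one dummy action. These sets form a tree, in which every set except the root $\varnothing$ is a child of one set–action pair $(I,a)$. For a function $m$ on these sets, $m(I,a)$ denotes the sum of $m$ over the children of $(I,a)$.

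The public states also form a tree, and each is a union of information sets of either player. The end of the game is public, but actions need not be. The subgame at a public state $S$ consists of $S$ and its descendants.

**Plans.** A *plan* $y$ in the subgame at $S$ lists a player's own reach probabilities. Its *range* gives a number $y(I)\in[0,1]$ for each of that player's sets in $S$. Below $S$, it satisfies $y(J)=y(I)\tau(a|I)$ for each child $J$ of $(I,a)$, where $\tau$ is a behavior strategy. An average of plans is a plan, namely CFR's average strategy.

We use $x$ for plans of player 1 and $y$ for plans of player 2, and write

$$u_S(x,y)=\sum_{z\text{ in the subgame}}c(z)x(z)y(z)u(z),\qquad \langle y,m\rangle_S=\sum_{I\subseteq S}y(I)m(I).$$

Here $x(z)$ and $y(z)$ are the entries at the sets containing $z$.

We leave ranges and values unnormalized. Normalizing at the start of a solve only rescales regrets, which changes no strategy. An error bound stated for normalized ranges gives one in our units after multiplying $\epsilon$ by a constant of the game.

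**Tables.** A *table against $x$* is any function $m$ on the opponent's sets in the subgame such that $m(I)=\sum_{z\in I}c(z)x(z)u(z)$ at terminal sets. Its slack at a nonterminal set, and its total slack, are

$$s_m(I)=\max_a\big(m(I,a)-m(I)\big)^+,\qquad \operatorname{slack}(m)=\sum_I s_m(I).$$

The counterfactual best-response values form the table $b$ with $b(I)=\max_a b(I,a)$. It has no slack, and a best-responding plan $y$ earns $\langle y,b\rangle_S$. Tables for player 1 against $y$ are defined symmetrically, with payoff $-u$.

**Value function.** The input is a public state $L$ and two ranges. Error at most $\epsilon$ means that there are plans in the subgame at $L$ with these ranges, each a best response to the other, with the following property. Each player's returned vector is within $\ell_1$ distance $\epsilon$ of that player's best-response values at $L$ against the other's plan.

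**Solves.** A re-solve at $S$ takes a range $r$ for player 1 and constraints $w$. On iteration $t$, regret matching at each decision in the lookahead gives a behavior profile $\sigma^t$, with plans $x^t,y^t$. The values $v_1^t,v_2^t$ are exact at terminal sets and come from the value function at the depth limit. Elsewhere in the lookahead they are backed up by

$$v_p^t(I)=\sum_a\sigma^t(a|I)\,v_p^t(I,a).\tag{1}$$

The regret matcher at $I$ receives reward $v_p^t(I,a)$ for action $a$.

The range of $x^t$ is $r$. The range of $y^t$ comes from the gadget: for $I\subseteq S$, it is the probability $y^t(I)$ that a further regret matcher chooses Follow, worth $v_2^t(I)$, over Terminate, worth $w(I)$. The initial solve starts at the root, with both ranges equal to 1 and no gadget.

For the analysis, extend $x^t,y^t$ below the depth limit by the equilibrium plans in the error assumption. Extend $v_1^t,v_2^t$ strictly below the limit by the best-response values against those plans. Write a bar, or $\operatorname{avg}_t$, for the mean over iterations. By linearity, $\bar v_2$ is a table against $\bar x$, and $\bar v_1$ is a table against $\bar y$.

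**Continual re-solving.** After the initial solve, re-solves take place at any $d$ distinct non-root public states. Each public state is *governed* by the last solve at or above it. The resulting strategy follows, at each state, the plan $\bar x$ of the governing solve.

For a re-solve at $S$, let $x'$ and $m$ be the plan $\bar x$ and table $\bar v_2$ of the solve governing the parent of $S$. Then $r$ is the restriction of $x'$ to $S$, and the constraints follow one of two rules.

- **(A)** Ordinarily, $w(J)=m(J)$ for each $J\subseteq S$.
- **(B)** If $S$ follows a public action $a$ of the opponent, so that each $J\subseteq S$ is the only child of its pair $(I,a)$, then $w(J)=m(I)$.

Rule (B) is DeepStack's rule of leaving the stored values unchanged when the opponent acts.

**Constants.** In any one solve, let each player have at most $n\ge1$ regret matchers, each with at most $A$ actions. Let there be at most $N\ge1$ public states at the depth limit. Let $U>0$ bound the absolute value of every exact counterfactual value under any plans. Any $U\ge\sum_z|u(z)|$ will do, and in poker so will the stack size. Put

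$$\rho=4U\sqrt{A/T},\qquad \delta=n\rho+N\epsilon.$$

## Proof of Theorem 1

Lemma 1 says that a table bounds the opponent's winnings. Lemma 2 says that each solve produces good tables. Theorem 2, the quantitative form of Theorem 1 stated in [2], follows by pasting the tables together.

**Lemma 1.** *If $m$ is a table against $x$ in the subgame at $S$, then every plan $y$ satisfies*

$$u_S(x,y)\le\langle y,m\rangle_S+\operatorname{slack}(m).$$

*The same holds with the players exchanged and $u$ negated.*

**Proof.** Let $\tau$ be the behavior strategy of $y$. At each nonterminal set $I$,

$$\sum_{J\text{ child of }I}y(J)m(J)-y(I)m(I)=y(I)\sum_a\tau(a|I)\big(m(I,a)-m(I)\big)\le s_m(I).$$

Summed over $I$, the left side telescopes to $u_S(x,y)-\langle y,m\rangle_S$. ∎

We use the standard bound for regret matching and regret matching$^+$ [12, 13]: if the rewards lie in an interval of length $D$, each action has average regret at most $D\sqrt{A/T}$ after $T$ rounds. Indeed, both methods play in proportion to a vector $Q\ge0$ that dominates the cumulative regrets. The next regret vector $g$ is orthogonal to $Q$, so $\|Q_{\rm new}\|^2\le\|Q+g\|^2\le\|Q\|^2+AD^2$.

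**Lemma 2.** *Suppose $N\epsilon\le U$. In a solve at $S$ with at least $T$ iterations, every regret matcher has average regret at most $\rho$, and $\bar v_1,\bar v_2$ each have total slack at most $\delta$. Moreover, every plan $x'$ with range $r$ satisfies*

$$\operatorname{avg}_t\langle y^t,v_2^t\rangle_S\le u_S(x',\bar y)+3\delta.\tag{2}$$

**Proof.** Each computed value is an exact counterfactual value plus a sum of value function errors with weights in $[0,1]$. All rewards, including the constraints, therefore have absolute value at most $U+N\epsilon\le2U$. This gives the regret bound.

Above the depth limit, $\bar v_p(I,a)-\bar v_p(I)$ is the average regret of $a$, by (1), and is zero for a dummy action. These sets contribute at most $n\rho$ to the slack. At the limit, $v_p^t(I,a)-v_p^t(I)$ is at most the value function's error at $I$, so these sets contribute at most $N\epsilon$. Below the limit, $v_p^t(I,a)\le v_p^t(I)$. Hence $\operatorname{slack}(\bar v_p)\le\delta$.

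Unrolling (1) down to the leaves $L$ of the lookahead gives

$$\langle y^t,v_2^t\rangle_S+\langle r,v_1^t\rangle_S=\sum_L\big(\langle y^t,v_2^t\rangle_L+\langle x^t,v_1^t\rangle_L\big)\le2N\epsilon\le2\delta.$$

To see the first inequality, note that at a terminal leaf the two terms cancel. At the depth limit the plans are mutual best responses, so the terms are within $\epsilon$ of $u_L(x^t,y^t)$ and $-u_L(x^t,y^t)$ respectively.

Now average over $t$. Lemma 1 for player 1 gives $-\langle r,\bar v_1\rangle_S\le u_S(x',\bar y)+\delta$, and (2) follows. ∎

**Theorem 2.** *Let the value function have error at most $\epsilon$, and let the initial solve and each of $d$ re-solves use at least $T$ iterations. The resulting strategy has exploitability less than*

$$(d+1)k/\sqrt T+(2d+1)j\epsilon,\qquad\text{where } k=28Un\sqrt A,\quad j=4N.$$

**Proof.** No exploitability exceeds $2U$, so we may assume $N\epsilon\le U$.

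*Step 1: the initial value.* Apply (2) to the initial solve, with $x'$ a minimax strategy. This gives $\bar v_2(\varnothing)\le u^*+3\delta$.

*Step 2: each re-solve nearly meets its constraints.* Consider a re-solve at $S$, and let $x'$ and $m$ be the previous solve's plan and table. Under rule (A), $m=w$ on $S$. Under rule (B), $m(J)-w(J)\le s_m(I)$, and the parents $I$ are distinct and lie outside the subgame. In either case, Lemma 1 applied to $m$ within the subgame gives

$$u_S(x',\bar y)\le\langle\bar y,w\rangle_S+\operatorname{slack}(m)\le\langle\bar y,w\rangle_S+\delta.\tag{3}$$

The gadget's regret bounds for Follow and Terminate at $J\subseteq S$ together say

$$\big(\bar v_2(J)-w(J)\big)^+\le\operatorname{avg}_t\,y^t(J)\big(v_2^t(J)-w(J)\big)+\rho.$$

Sum over $J$, then use (2) and (3):

$$\sum_{J\subseteq S}\big(\bar v_2(J)-w(J)\big)^+\le\operatorname{avg}_t\langle y^t,v_2^t\rangle_S-\langle\bar y,w\rangle_S+\delta\le5\delta.\tag{4}$$

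*Step 3: paste the tables.* At each public state, let $x$ and $M$ equal the plan $\bar x$ and table $\bar v_2$ of the governing solve. Each re-solve inherits its range from the previous solve, so $x$ is the plan of the resulting strategy. By construction, $M$ is a table against $x$.

Put $e(J)=(M(J)-w(J))^+$ if $J$ is at the root of a re-solve, and $e(J)=0$ otherwise. If $m$ is the table governing $I$, then for every action $a$,

$$M(I,a)-M(I)\le s_m(I)+e(I,a).$$

Indeed, if rule (B) is used after $(I,a)$, the left side is $M(J)-w(J)$ for the only child $J$. Otherwise every child satisfies $M(J)\le m(J)+e(J)$, while $M(I)=m(I)$.

So $\operatorname{slack}(M)$ is at most the combined slack of the $d+1$ tables plus $\sum_J e(J)$. By Lemma 2 and (4), this is at most $(d+1)\delta+5d\delta$. Lemma 1 and Step 1 now give, for every opponent strategy $y$,

$$u(x,y)\le M(\varnothing)+\operatorname{slack}(M)\le u^*+(6d+4)\delta.$$

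The claim follows because $6d+4<7(d+1)$ and $6d+4\le4(2d+1)$. ∎

**Proof of Theorem 1.** Place a solve at every public state where player 1 can act. Their number depends only on the game, and $n$ and $N$ are bounded in terms of the game. Each action is now chosen at the root of a solve, so the extensions below the depth limit are never played. The strategy in Theorem 2 is thus exactly the one that continual re-solving plays online. ∎

**Counting steps.** The proof in [2] follows one nested sequence of $d$ re-solves, which is a special case of Theorem 2. One may instead re-solve on all branches and let $d$ bound the number of re-solves along a line of play. If at most $W$ public states can host the $i$th re-solve, for each $i$, there are at most $Wd$ re-solves in all. The bound then holds with constants $Wk$ and $Wj$.

**Consecutive opponent actions.** Outside poker, the stored values might be left unchanged through several public opponent moves in a row. In that case, after applying Lemma 2, delete the intermediate information sets and treat each such run as one action. The slack of the combined action is at most the sum of the slacks along the run. Total slack therefore does not grow, and the three steps apply as written.

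### Best-Response Values in Place of Self-Play Values

The argument above treats the self-play values that DeepStack computes. The formal analysis in [2] instead passes on estimates of best-response values. Theorem 2 holds for that version with the same constants.

Let each solve pass on its best-response table $b$ against $\bar x$. Let $w^\circ$ be read from that table by rule (A) or (B), and let the next gadget use any $w$ with $\|w-w^\circ\|_1\le N\epsilon$. This includes the estimation error $\epsilon$ allowed in [2]. Rewards still lie in $[-2U,2U]$, so Lemma 2 applies.

The previous table now has no slack, so the argument for (3) gives

$$u_S(x',\bar y)\le\langle\bar y,w^\circ\rangle_S\le\langle\bar y,w\rangle_S+\delta.$$

Hence (4) still holds. Next apply Lemma 1 to $\bar v_2$, with $y$ a best response to $\bar x$ whose range is 1 where $b>\bar v_2$ and 0 elsewhere. This gives, in every solve,

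$$\sum_{J\subseteq S}\big(b(J)-\bar v_2(J)\big)^+\le\delta.$$

So $b(\varnothing)\le u^*+4\delta$ in the initial solve, and $\sum_{J\subseteq S}(b(J)-w^\circ(J))^+\le\delta+5\delta+\delta$ in each re-solve. Step 3, applied to the slack-free tables $b$ and the constraints $w^\circ$, bounds the exploitability by $(7d+4)\delta$. This is again less than $(d+1)k/\sqrt T+(2d+1)j\epsilon$. ∎
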